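\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{clm}{Claim}
\newtheorem*{theorem*}{Theorem}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Hp}{H^{\mathrm{prod}}}

\begin{document}

\title{On how much of a hidden formula stays hidden\\ from probabilistic trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a formula can be kept from someone who may probe it forever? Arad et al.\ (MFCS '16) studied hidden formulas that are probed with distributions over assignments. An oracle replies with the index of the clause most likely to be violated. They showed that the formula cannot always be identified. We measure this ambiguity for $k$-CNFs with $n$ variables and $m$ possibly repeated clauses, counting formulas up to their sets of unsubsumed clauses. The oracle can hide exactly $\Theta(2^k\log m)$ bits when $n^{k+3}\le m\le 2^{\sqrt n}$. For fixed $k$, a deterministic polynomial time algorithm using correlated trials finds a list of candidates containing the right one, whether or not the formula is satisfiable.

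We then let the oracle name any clause whose violation probability is at least $\alpha$ times the maximum, and find a sharp threshold at $\alpha=1/\sqrt2$. Fix $k\ge2$ and $\alpha$, and let $m$ be a sufficiently large polynomial in $n$. For $1/\sqrt2\le\alpha<1$ the oracle can hide $\log^k n$ bits, up to $\log\log n$ factors. For $\alpha<1/\sqrt2$ it can hide $\Theta(n^k)$ bits, a constant fraction of all there is to hide. If only product distributions may be proposed, the exact oracle already hides $\Theta(n^{k-1}\log n)$ bits. The threshold is also computational. From $1/\sqrt2$ upwards, every tractable class of $k$-CNFs closed under deleting subsumed clauses can be solved in quasi-polynomial time when hidden. Below it, one such class of $3$-CNFs becomes $\NP$-hard.
\end{abstract}

\section{Introduction}

In the trial and error model of Bei, Chen and Zhang \cite{BCZ13}, a formula has to be satisfied without being seen. One proposes an assignment and is told the index of a violated clause, but not its literals. Arad, Bouland, Grier, Santha, Sundaram and Zhang \cite{ABG16} introduced a probabilistic version. A trial is now a distribution over assignments, and the ``worst violated'' oracle returns the index of a clause that is most likely to fail. They solved 1SAT and repetition-free 2SAT in polynomial time in this model. They also showed that the oracle can keep a secret: there are two unsatisfiable 1SAT instances which no number of trials can tell apart \cite[Proposition 2]{ABG16}.

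That example hides one bit, whereas a $k$-CNF on $n$ variables can carry $\Theta(n^k)$ bits. This suggests the following question.
\begin{center}
\emph{How many bits of a formula can the oracle keep hidden, however many trials are made?}
\end{center}

Some information is hidden for trivial reasons. The oracle never has to mention a second copy of a clause, nor a clause that contains a shorter clause of the formula. Deleting all such clauses leaves an equivalent set of clauses, which we call the \emph{skeleton}. We say that the oracle can hide $H$ bits if there are $2^H$ formulas with different skeletons, and one way of answering trials that is correct for all of them.

Repeated clauses make the question nontrivial. An oracle that has many names for one clause can choose among them so that its answers fit many formulas at once. In particular, there is no evident way to tell whether two answers refer to the same clause.

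It is also natural to ask how accurate the oracle has to be. An experimenter who estimates violation probabilities from samples can only find a clause that is nearly the worst. We say that the oracle has \emph{accuracy} $\alpha$ if the clause it names is violated with probability at least $\alpha$ times the maximum. The oracle of \cite{ABG16} has $\alpha=1$. On single assignments, an oracle of any positive accuracy is the oracle of \cite{BCZ13}.

\subparagraph*{Relation to prior work.}
Bei, Chen and Zhang \cite{BCZ13} showed that learning a formula of unbounded width can take exponentially many deterministic trials. Ivanyos et al.\ \cite{IKQSS} classified hidden constraint satisfaction problems under deterministic trials, and showed that hidden 1SAT is $\NP$-hard there. For linear programs, an oracle naming the furthest violated constraint gives a polynomial time algorithm under a non-degeneracy assumption \cite{BCZ15}.

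The closest work is \cite{ABG16}. Its classical learning results for the worst violated oracle concern repetition-free 2SAT, and small sets of distinct clauses that involve every variable. Its introduction allows arbitrary distributions as trials, while its formal definition and its classical algorithms use only product distributions. We treat both versions. We know of no earlier study of the amount of hidden information, or of approximate oracles, in this model.

Our algorithm alternately extends and prunes a list of candidates, as does the 1SAT algorithm of \cite{ABG16}. Its trials resemble the edge-detecting queries used to learn hidden hypergraphs \cite{AC06}, except that we are not told whether an edge was detected. We control the list by a rank argument, in the spirit of \cite{BCKN15}. It relies on the standard monomials of a set system \cite{ARS02,MR16}, on Shearer's inequality \cite{CGFS86} and on the sunflower argument of Erd\H{o}s and Rado \cite{ER60}. The lower bounds use sparse approximation of distributions \cite{Alt94,LY94} and the second moment calculation behind the Johnson bound \cite{Joh62}. The idea of simulating the oracle without knowing the witness, used in Section~\ref{sec:solve}, comes from \cite{BCZ13}.

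\subparagraph*{Our results.}
We first determine how much the exact oracle can hide (Section~\ref{sec:exact}).

\begin{theorem*}[Informal statement]
If arbitrary distributions may be proposed and $n^{k+3}\le m\le2^{\sqrt n}$, then the worst violated oracle can hide $\Theta(2^k\log m)$ bits of a $k$-CNF with $m$ clauses. For fixed $k$ and all $n,m$, a list containing the skeleton can be found in deterministic polynomial time.
\end{theorem*}

The algorithm needs no SAT solver, and accuracy $1-\Theta(1/\log(mn))$ suffices for it. We next turn to constant accuracy (Section~\ref{sec:approx}) and to product trials (Section~\ref{sec:prod}).

\begin{theorem*}[Informal statement]
Fix $k\ge2$ and $\alpha\in(0,1]$, and let $m=n^c$ for a sufficiently large integer constant $c$. The number of bits that an oracle of accuracy $\alpha$ can hide is as follows.
\begin{center}
\normalfont
\renewcommand{\arraystretch}{1.35}
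\begin{tabular}{c|c|c}
accuracy & arbitrary trials & product trials\\ \hline
$\alpha=1$ & $\Theta(\log n)$ & $\Theta(n^{k-1}\log n)$\\
$1/\sqrt2<\alpha<1$ & $\widetilde\Theta(\log^k n)$ & $\Theta(n^{k-1}\log n)$\\
$\alpha=1/\sqrt2$ & $\widetilde\Theta(\log^k n)$ & $\Theta(n^k)$\\
$\alpha<1/\sqrt2$ & $\Theta(n^k)$ & $\Theta(n^k)$
\end{tabular}
\end{center}
Here $\widetilde\Theta(\log^kn)$ means between $\Omega((\log n/\log\log n)^k)$ and $O(\log^kn)$.
\end{theorem*}

The constant $1/\sqrt2$ has a short explanation. If the formula contains the clauses $(z)$ and $(\bar z)$, the oracle always has an answer with violation probability at least $1/2$. To force a different answer we must violate some clause with probability $p>1/(2\alpha)$. But if many variables are each false with probability $p$, then some two of them are false together with probability about $p^2$ or more. When $p^2>1/2$, the oracle can take cover behind clauses of width two.

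These lower bounds use unsatisfiable formulas, as does the example in \cite{ABG16}. Some such feature is needed if the formulas are to differ in more than redundant clauses, since an oracle reveals which single assignments are solutions. Even so, the threshold governs the time needed to solve \emph{satisfiable} formulas (Section~\ref{sec:solve}).

\begin{theorem*}[Informal statement]
Fix $k$ and consider a class of $k$-CNFs that is closed under taking skeletons, and whose satisfying assignments can be found in polynomial time. With arbitrary trials, its hidden version is solvable in polynomial time if $\alpha=1$, and in quasi-polynomial time if $\alpha\ge1/\sqrt2$. For one such class of satisfiable $3$-CNFs, the hidden version is $\NP$-hard for each fixed $\alpha<1/\sqrt2$. It is also $\NP$-hard for $\alpha=1$ if only product trials are allowed.
\end{theorem*}

\section{Notations and Preliminaries}

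\subparagraph*{Clauses and skeletons.}
Logarithms are to base $2$, and $1\le k\le n$ with $n\ge2$. A \emph{clause} is a nonempty set of literals on distinct variables, and its \emph{width} is its size. Let $\cC$ be the set of all clauses of width at most $k$ on the $n$ variables. A $k$-CNF is a sequence $\Phi=(C_1,\dots,C_m)$ of members of $\cC$, with repetitions allowed. Its \emph{skeleton} $\sk(\Phi)$ is the set of its inclusion-minimal clauses. In the language of \cite{ABG16}, these are the unobscured clause types. Throughout,
\[
N=|\cC|\le(2n+1)^k-1,\qquad M=mN+1,\qquad t=\lfloor\log M\rfloor .
\]
For fixed $k$ we have $\log M=O(\log(mn))$. A family of sets is \emph{down-closed} if it contains all subsets of its members.

\subparagraph*{Trials and oracles.}
A \emph{trial} is a distribution $D$ on $\{0,1\}^n$. It is a \emph{product trial} if the variables are independent. The \emph{violation} $v_D(C)$ of a clause $C$ is the probability that $C$ is false under $D$. Note that $C\subseteq C'$ implies $v_D(C)\ge v_D(C')$.

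Let $0<\alpha\le1$. An \emph{$\alpha$-oracle} for $\Phi$ is a function that maps each trial $D$ to $\yes$ if $v_D(C_i)=0$ for all $i$, and otherwise to an index $j$ with
\[
v_D(C_j)\ \ge\ \alpha\max_i v_D(C_i).
\]
The case $\alpha=1$ is the \emph{exact} oracle. Algorithms are given $k$, $n$ and $m$. They write each trial explicitly as a mixture of product distributions with rational parameters, so violations can be computed in time polynomial in the length of the trial. Our bounds on hidden information hold even if all distributions are allowed as trials.

\subparagraph*{Hidden information.}
Consider a set of $k$-CNFs with $n$ variables and $m$ clauses that have pairwise different skeletons and a common $\alpha$-oracle. Let $H_\alpha=H_\alpha(k,n,m)$ be the logarithm of the largest size of such a set. Define $\Hp_\alpha$ in the same way, for oracles that only have to answer product trials. Both quantities are nonincreasing in $\alpha$, and $H_\alpha\le\Hp_\alpha\le N$.

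An algorithm \emph{list-learns} $k$-CNFs if, given any $\alpha$-oracle for any $\Phi$, it outputs a list of clause sets that includes $\sk(\Phi)$. If a deterministic algorithm does this with lists of size $L$, then $H_\alpha\le\log L$, because it outputs the same list for all formulas that share the oracle. For the same reason, any randomized algorithm with lists of size $L$ succeeds with probability at most $L2^{-H_\alpha}$ on some formula, regardless of its running time. When $k$ and $\alpha$ are said to be fixed, implied constants may depend on them.

\section{Learning from tests}
\label{sec:tests}

All of our upper bounds come from a single algorithm. Call $T\in\cC$ \emph{free} if it contains no clause of $\Phi$, and let $A$ be the set of free clauses. It suffices to find $A$, since $\sk(\Phi)$ consists of the minimal members of $\cC\setminus A$.

Let $F\subseteq\cC$ be nonempty. We say that $F$ \emph{covers} a clause $C$ if $C\subseteq T$ for some $T\in F$. A trial $D$ is a \emph{test} for $F$ if
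\begin{equation}\label{eq:test}
v_D(T)>\frac1{2\alpha}\ \text{ for all }T\in F,
\qquad
v_D(C)\le\frac12\ \text{ for all $C$ not covered by }F.
\end{equation}

\begin{lemma}\label{lem:test}
Let $D$ be a test for $F$. Then $F\not\subseteq A$ if and only if the oracle answers $D$ with an index $j$ such that $F$ covers $C_j$.
\end{lemma}
\begin{proof}
If $F\subseteq A$, then $F$ covers no clause of $\Phi$. Otherwise $C_i\subseteq T$ for some $i$ and some $T\in F$, so $v_D(C_i)>1/(2\alpha)$. The oracle then returns an index $j$ with $v_D(C_j)>1/2$, and by \eqref{eq:test} $F$ covers $C_j$.
\end{proof}

We do not know $C_j$, so we cannot read off the outcome of a test. What we do know is that the outcomes of all tests are determined by only $m$ unknown clauses. The next proposition turns this into an algorithm.

\begin{prop}\label{prop:alg}
Let $\cP$ be a down-closed family of subsets of $\cC$, with membership decidable in time $\poly(M)$. Let $L\ge M$, and suppose that
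\begin{enumerate}[(i)]
\item for each $F\in\cP$ with $1\le|F|\le t+1$, a test for $F$ can be written down in time $\poly(M)$;
\item every down-closed family $\Delta$ of subsets of $\cC$ with $|\Delta\cap\cP|\le M$ has $|\Delta|\le L$.
\end{enumerate}
Then $k$-CNFs can be list-learned deterministically in time $\poly(L)$ with lists of size at most $L$, using only these tests as trials.
\end{prop}

The algorithm chooses what to test by means of the following known lemma (see \cite{ARS02} and \cite[Theorem 3.2]{MR16}). We include its short proof, which also gives the running time.

\begin{lemma}\label{lem:std}
Given a family $\Sigma$ of subsets of a finite set $U$, one can compute in time $\poly(|\Sigma|,|U|)$ a down-closed family $\Delta(\Sigma)$ of subsets of $U$ such that $|\Delta(\Sigma)|=|\Sigma|$ and the functions
\[
\chi_F:\Sigma\to\mathbb R,\qquad \chi_F(B)=\mathbf 1[F\subseteq B],\qquad F\in\Delta(\Sigma),
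\]
are linearly independent.
\end{lemma}
\begin{proof}
Fix an order on $U$. If $U$ or $\Sigma$ is empty, let $\Delta(\Sigma)=\Sigma$. Otherwise let $u$ be the last element of $U$, and put
\[
\Sigma_1=\{B\setminus\{u\}:B\in\Sigma\},\qquad
\Sigma_2=\{B\in\Sigma: u\notin B,\ B\cup\{u\}\in\Sigma\}.
\]
These are families on $U\setminus\{u\}$, and $|\Sigma_1|+|\Sigma_2|=|\Sigma|$. Define
\[
\Delta(\Sigma)=\Delta(\Sigma_1)\cup\{F\cup\{u\}:F\in\Delta(\Sigma_2)\}.
\]
The claims on size and running time follow by induction. So does the fact that $\Sigma\subseteq\Sigma'$ implies $\Delta(\Sigma)\subseteq\Delta(\Sigma')$. In particular $\Delta(\Sigma_2)\subseteq\Delta(\Sigma_1)$, so $\Delta(\Sigma)$ is down-closed, again by induction.

A linear combination of the $\chi_F$ has the form $f_1+\chi_{\{u\}}f_2$, where $f_i$ is a combination of the functions indexed by $\Delta(\Sigma_i)$. Suppose it vanishes on $\Sigma$. Comparing its values at $B$ and $B\cup\{u\}$ shows that $f_2$ vanishes on $\Sigma_2$, so by induction all coefficients of $f_2$ are zero. Then $f_1$ vanishes on $\Sigma_1$, so its coefficients are zero as well.
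\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
List the members of $\cC$ as $T_1,\dots,T_N$, and let $U_i=\{T_1,\dots,T_i\}$. We maintain a family $\Sigma$ of candidates for $A\cap U_i$, starting from $\Sigma=\{\emptyset\}$. For $i=1,\dots,N$, stage $i$ runs as follows.
\begin{enumerate}
\item Replace each $B\in\Sigma$ by the two candidates $B$ and $B\cup\{T_i\}$.
\item Compute $\Delta=\Delta(\Sigma)$ on the ground set $U_i$. Submit a test for every $F\in\Delta\cap\cP$ with $1\le|F|\le t+1$.
\item Call $B\in\Sigma$ \emph{consistent} if it meets two conditions. First, $F\subseteq B$ for every $F$ that was just answered $\yes$. Second, for each $j\in\{1,\dots,m\}$ there is a clause $c_B(j)\in\cC$ such that, for every $F$ that was just answered $j$,
\[
F\not\subseteq B\iff F\text{ covers }c_B(j).
\]
\item If all candidates are consistent, end the stage. Otherwise delete the inconsistent ones and return to step 2.
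\end{enumerate}
Consistency can be checked by trying all $N$ values of $c_B(j)$, separately for each $j$. By Lemma~\ref{lem:test}, the candidate $B=A\cap U_i$ is consistent with $c_B(j)=C_j$, so it is never deleted. Hence $A\in\Sigma$ after stage $N$. We output the set of minimal members of $\cC\setminus B$ for each $B\in\Sigma$.

We claim that $|\Sigma|\le L$ at the end of every stage. At that point all candidates are consistent with the last round of tests. Fix a choice of $c_B(j)$ for all $B$ and $j$, and define $mN$ functions on $\Sigma$ by $e_{j,C}(B)=\mathbf 1[c_B(j)=C]$. If $F$ was answered $j$ in that round, then
\[
\chi_F=1-\sum_{C\text{ covered by }F}e_{j,C}.
\]
If $F$ was answered $\yes$, or if $F=\emptyset$, then $\chi_F=1$. So all of these functions lie in a space of dimension at most $mN+1=M$. By Lemma~\ref{lem:std} they are linearly independent. Therefore $\Delta\cap\cP$ has at most $M$ members of size at most $t+1$.

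The family $\Delta\cap\cP$ is down-closed and $2^{t+1}>M$, so it has no member of size $t+1$ or more. Thus $|\Delta\cap\cP|\le M$, and (ii) gives $|\Sigma|=|\Delta|\le L$.

It follows that there are never more than $2L$ candidates. Each stage therefore has at most $2L$ rounds, and each round takes time $\poly(L)$.
\end{proof}

\section{Hiding with shortlists}
\label{sec:short}

Our lower bounds also share one construction. As an example, suppose that the formula consists of $(z)$, $(\bar z)$ and all but one of the unit clauses $(u_1),\dots,(u_r)$. For any trial, one of the two most violated of these $r+2$ clauses is present. So the oracle can in effect reply ``$C$ if it is present, and otherwise $C'$''. It only needs a separate index for each ordered pair $(C,C')$, and the reply says nothing about which clause is missing.

In general, a \emph{shortlist} is a finite sequence of clauses. Let $\cS$ be a family of subsets of $\cC$. A rule that assigns a shortlist $\lambda(D)$ to each trial $D$ is \emph{$\alpha$-valid} for $\cS$ if the following holds for all $D$ and all $S\in\cS$. Some entry of $\lambda(D)$ lies in $S$, and the first such entry $C$ satisfies $v_D(C)\ge\alpha\max_{C'\in S}v_D(C')$.

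\begin{lemma}\label{lem:short}
Suppose that each $S\in\cS$ is an antichain under inclusion and contains the clauses $(z)$ and $(\bar z)$. Suppose that some $\alpha$-valid rule for $\cS$ takes its values in a set $\Lambda$, and that $m\ge|\Lambda|+\max_{S\in\cS}|S|$. Then $H_\alpha\ge\log|\cS|$. If the rule is only defined for product trials, then $\Hp_\alpha\ge\log|\cS|$.
\end{lemma}
\begin{proof}
Identify $\Lambda$ with the first $|\Lambda|$ indices, and define a formula $\Phi_S$ as follows. The clause with index $\lambda$ is the first entry of $\lambda$ that lies in $S$, or any member of $S$ if there is no such entry. The remaining indices list all members of $S$, with repetitions as needed. Then $\sk(\Phi_S)=S$. No trial is answered $\yes$, since $(z)$ or $(\bar z)$ has violation at least $1/2$. Hence $D\mapsto\lambda(D)$ is an $\alpha$-oracle for every $\Phi_S$.
\end{proof}

\section{The exact oracle}
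\label{sec:exact}

\begin{theorem}\label{thm:exact}
\begin{enumerate}[(a)]
\item If $\alpha>1-\frac1{t+2}$, and in particular if $\alpha=1$, then $k$-CNFs can be list-learned deterministically in time $M^{O(2^k)}$ with lists of size at most $M^{2^k}$.
\item If $n^{k+3}\le m\le2^{\sqrt n}$, then $\frac1{24}\,2^k\log m\le H_1\le3\cdot2^k\log m$.
\end{enumerate}
\end{theorem}

The idea for (a) is to put half of the weight on one assignment. This brings every clause that it falsifies to violation $1/2$, regardless of width. The other half can then single out any chosen set of these clauses.

\begin{lemma}\label{lem:common}
Suppose that an assignment $y$ falsifies all clauses in $F$, that $|F|=s\ge1$, and that $\alpha>s/(s+1)$. Then $F$ has a test supported on at most $s+1$ assignments.
\end{lemma}
\begin{proof}
For $T\in F$, let $y^T$ agree with $y$ on the variables of $T$ and disagree with $y$ on all other variables. Let $D$ give weight $1/2$ to $y$ and weight $1/(2s)$ to each $y^T$. For $T\in F$ we have $v_D(T)\ge(s+1)/(2s)>1/(2\alpha)$.

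Now suppose that $F$ does not cover $C$. If $y$ satisfies $C$, then $v_D(C)\le1/2$. Otherwise, fix $T\in F$ and a literal $\ell\in C\setminus T$. Since $y$ falsifies both $\ell$ and $T$, the variable of $\ell$ does not occur in $T$. So $y^T$ satisfies $\ell$. This holds for every $T$, and hence $v_D(C)=1/2$.
\end{proof}

We use Shearer's inequality \cite{CGFS86} in the following form. Let $X_1,\dots,X_p$ be subsets of a finite set $U$, such that each element of $U$ lies in at least $q$ of them. Then every family $\Delta$ of subsets of $U$ satisfies
\[
|\Delta|^q\le\prod_{i=1}^p\big|\{F\cap X_i:F\in\Delta\}\big|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Let $X_y\subseteq\cC$ be the set of clauses falsified by $y$, and let $\cP$ consist of all subsets of the sets $X_y$. Thus $F\in\cP$ exactly when no variable occurs in $F$ with both signs. Lemma~\ref{lem:common} gives condition (i) of Proposition~\ref{prop:alg}.

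For (ii), let $\Delta$ be down-closed with $|\Delta\cap\cP|\le M$. Each set $F\cap X_y$ with $F\in\Delta$ lies in $\Delta\cap\cP$. Each clause of $\cC$ lies in at least $2^{n-k}$ of the $2^n$ sets $X_y$. Shearer's inequality gives $|\Delta|^{2^{n-k}}\le M^{2^n}$, so we may take $L=M^{2^k}$.

(b) The hypothesis says that $(k+3)\log n\le\log m\le\sqrt n$. In particular $\log n\ge2$ and $k\le n/2$. The upper bound follows from (a), since $M\le m(2n+1)^k\le mn^{2k}\le m^3$.

For the lower bound, let $s$ be the largest integer with $2^{k+1}n^{s+1}\le m$. Then $1\le s\le\sqrt n/2$. Split the variables into $z$, a set of $k-1$ \emph{selectors}, and $u_1,\dots,u_r$ with $r=n-k$. Let $K$ range over the $2^{k-1}$ sets consisting of one literal of each selector. For each $K$, choose a set $I_K\subseteq\{1,\dots,r\}$ of size $s$. Let $\cS$ consist of all the resulting antichains
\[
S=\{(z),(\bar z)\}\cup\{K\cup\{u_i\}:K\text{ as above},\ i\notin I_K\}.
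\]

Given a trial, let $\beta\ge1/2$ be the larger of the violations of $(z)$ and $(\bar z)$. All clauses $K\cup\{u_i\}$ with violation above $\beta$ have the same $K$, because different sets $K$ are falsified on disjoint events. The shortlist consists of the $s+1$ most violated of these clauses (or all of them, if there are fewer), in nonincreasing order of violation, followed by the more violated of $(z)$ and $(\bar z)$. Each $S$ omits only $s$ clauses with this $K$, so the rule is $1$-valid.

The rule has at most $2^k(r+1)^{s+1}\le2^kn^{s+1}$ values, and $|S|\le2^kn$. So Lemma~\ref{lem:short} applies. Since $r/s\ge\sqrt n$, it gives
\[
H_1\ge2^{k-1}\log\binom rs\ge2^{k-2}s\log n.
\]
By the choice of $s$, we have $\log m<k+1+(s+2)\log n$. Also $k+1\le\frac12\log m$. Hence $\log m<2(s+2)\log n\le6s\log n$, which completes the proof.
\end{proof}

\section{Approximate oracles}
\label{sec:approx}

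\begin{theorem}\label{thm:approx}
Fix $k\ge2$ and $\alpha\in(0,1]$.
\begin{enumerate}[(a)]
\item If $\alpha\ge1/\sqrt2$, then $k$-CNFs can be list-learned deterministically in time $2^{O(\log^k(mn))}$. In particular $H_\alpha=O(\log^k(mn))$.
\item If $\alpha<1$, then $H_\alpha=\Omega\big((\log m/\log\log m)^k\big)$ for all sufficiently large $m$ and all $n\ge\log m$.
\item If $\alpha<1/\sqrt2$, there is a constant $c$ such that $H_\alpha=\Theta(n^k)$ for $m\ge n^c$, as $n\to\infty$.
\end{enumerate}
\end{theorem}

The test of Lemma~\ref{lem:common} needs accuracy close to $1$ when $F$ is large. For (a) we test more structured sets instead. A \emph{sunflower} is a set of clauses $\{K\cup P_1,\dots,K\cup P_s\}$, where $K,P_1,\dots,P_s$ are sets of literals on pairwise disjoint sets of variables and the \emph{petals} $P_i$ are nonempty. It is \emph{thin} if it can be written in this way with petals of size one. The empty set and all sets consisting of one clause are thin sunflowers. Both notions are preserved under taking subsets and are easy to recognize.

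\begin{lemma}\label{lem:suntest}
Let $F$ be a sunflower with $s\ge1$ petals.
\begin{enumerate}[(a)]
\item If $\alpha\ge1/\sqrt2$, then a test for $F$ can be written down in time $\poly(n,2^s)$.
\item If $\alpha>1/\sqrt2$ is fixed and $F$ is thin, then a product test for $F$ can be written down in time $\poly(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that we have a number $p>1/(2\alpha)$ and a random set $I\subseteq\{1,\dots,s\}$ with
\begin{equation}\label{eq:I}
\Pr[i\in I]=p\quad\text{for all }i,\qquad \Pr[i,j\in I]\le\tfrac12\quad\text{for all }i\ne j.
\end{equation}
Define a trial as follows. Make all literals of $K$ false. Make all literals of $P_i$ false if $i\in I$, and make them all true otherwise. Set the remaining variables uniformly and independently. Every member of $F$ then has violation $p$.

Suppose that $F$ does not cover $C$. One possibility is that $C$ has a literal outside $K\cup P_1\cup\dots\cup P_s$. This literal is false with probability $0$, $1-p$ or $1/2$, each of which is at most $1/2$. The only other possibility is that $C$ meets two petals, and then its violation is at most $1/2$ by \eqref{eq:I}. So the trial is a test.

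For (b), fix a rational $p$ with $1/(2\alpha)<p<1/\sqrt2$, and put each $i$ in $I$ independently with probability $p$. As the petals are single literals, the trial is a product trial.

For (a) we need a little negative correlation. Let $p$ be the smallest multiple of $1/(200s)$ above $1/\sqrt2$. Then $p>1/(2\alpha)$, $p^2\le\frac12+\frac1{100s}$ and $p(1-p)\ge\frac15$. Choose $X\in\{\lfloor ps\rfloor,\lceil ps\rceil\}$ at random with mean $ps$, and let $I$ be a uniformly random set of size $X$. Then $\Pr[i\in I]=p$. The variance of $X$ is at most $1/4$, so for $s\ge2$ and $i\neq j$,
\[
\Pr[i,j\in I]=\frac{\E[X(X-1)]}{s(s-1)}
\le p^2-\frac{sp(1-p)-\frac14}{s(s-1)}
\le p^2-\frac3{20s}<\frac12.
\]
The resulting trial is a mixture of at most $2^s$ product distributions.
\end{proof}

\begin{lemma}\label{lem:suncount}
Let $\Delta$ be a down-closed family of subsets of $\cC$, of which at most $M$ are sunflowers. Then $|\Delta|\le M^{g_k}$, where $g_d=2\cdot d!\,(3t)^{d-1}$.
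\end{lemma}
\begin{proof}
Since $2^{t+1}>M$, every sunflower in $\Delta$ has at most $t$ petals. Fix $F\in\Delta$. For a set $K$ of $k-d$ literals, where $1\le d\le k$, let $F_K=\{T\in F:K\subsetneq T\}$. We show by induction on $d$ that $F_K$ is a union of at most $g_d$ sunflowers.

If $d=1$, each member of $F_K$ has the form $K\cup\{\ell\}$. Splitting by the sign of $\ell$ gives two sunflowers. If $d\ge2$, take a maximal subset of $F_K$ in which the sets $T\setminus K$ are on pairwise disjoint variables. This is a sunflower in $\Delta$, so these sets involve at most $dt$ variables in total. By maximality, each $T\in F_K$ contains one of the at most $2dt$ literals $\ell$ on these variables. Then either $T=K\cup\{\ell\}$ or $T\in F_{K\cup\{\ell\}}$. Thus $F_K$ is a union of at most $2dt(g_{d-1}+1)\le3dt\,g_{d-1}=g_d$ sunflowers.

Taking $K=\emptyset$, we see that $F$ is a union of $g_k$ sunflowers, some of which may be empty. They are subsets of $F$ and hence lie in $\Delta$. So there are at most $M^{g_k}$ possibilities for $F$.
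\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Apply Proposition~\ref{prop:alg} with $\cP$ the family of sunflowers. Lemma~\ref{lem:suntest}(a) gives (i), since $2^{t+1}\le2M$. Lemma~\ref{lem:suncount} gives (ii) with $\log L=g_k\log M=O(\log^kM)$.
\end{proof}

For (b), we use the fact that an inaccurate oracle can round each trial to one of small support.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Let $k\le r\le n-1$, and pick variables $z,u_1,\dots,u_r$. Let $W$ consist of $(z)$, $(\bar z)$ and all clauses made of $k$ distinct positive literals $u_i$. Let $\cS$ be the family of subsets of $W$ that contain $(z)$ and $(\bar z)$, so that $\log|\cS|=\binom rk$. Put $\delta=(1-\alpha)/4$ and $q=\lceil\ln(4|W|)/(2\delta^2)\rceil$.

Draw $q$ independent samples from a trial $D$. By Hoeffding's inequality, with probability at least $1-2|W|e^{-2q\delta^2}\ge1/2$ the empirical violation of every $C\in W$ is within $\delta$ of $v_D(C)$. Fix such a sample. Let $\lambda(D)$ list $W$ in nonincreasing order of empirical violation, with ties broken in a fixed order.

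Let $S\in\cS$, and let $\mu\ge1/2$ be the largest violation in $S$. The first entry of $\lambda(D)$ in $S$ has violation at least $\mu-2\delta\ge(1-4\delta)\mu=\alpha\mu$. So the rule is $\alpha$-valid. It depends only on the values of $r+1$ variables in $q$ samples, so it has at most $2^{(r+1)q}$ values.

Now take $r=\lfloor\gamma\log m/\log\log m\rfloor$ for a small constant $\gamma>0$. Since $q=O(\log r)$, for large $m$ we have $k\le r\le n-1$ and $2^{(r+1)q}+|W|\le m$. Lemma~\ref{lem:short} gives $H_\alpha\ge\binom rk$.
\end{proof}

Finally, we show that below $1/\sqrt2$ a single trial can force the oracle to consider only boundedly many of the uncertain clauses.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(c)]
The upper bound is $H_\alpha\le N$. For the lower bound, take a variable $z$ and $k$ disjoint blocks of $r=\lfloor(n-1)/k\rfloor$ other variables. The \emph{fixed} clauses are $(z)$, $(\bar z)$ and all clauses $(u\vee w)$ with $u\ne w$ in the same block. A \emph{transversal} is a clause consisting of one positive literal from each block. Let $\cS$ consist of all sets formed by the fixed clauses together with an arbitrary set of transversals. These sets are antichains, and $\log|\cS|=r^k$.

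Given a trial, let $\beta\ge1/2$ be the largest violation of a fixed clause. Call a variable $u$ \emph{heavy} if $\Pr[u=0]>\beta/\alpha$.

\begin{clm}\label{clm:heavy}
Each block has at most $h=\lfloor2\alpha^2/(1-2\alpha^2)\rfloor$ heavy variables.
\end{clm}

To see this, suppose that a block has $s\ge1$ heavy variables. Let $X$ be the number of them that are false, and write $\E X=sp$, so that $p>\beta/\alpha$. Any two of them form a fixed clause, and therefore
\[
s^2p^2-sp\le\E[X(X-1)]\le s(s-1)\beta .
\]
This rearranges to $s(p^2-\beta)\le p-\beta\le1/2$. On the other hand,
\[
p^2-\beta>\beta\Big(\frac\beta{\alpha^2}-1\Big)\ge\frac{1-2\alpha^2}{4\alpha^2}>0.
\]
Hence $s<2\alpha^2/(1-2\alpha^2)$, which proves the claim.

A transversal with violation above $\beta/\alpha$ consists of heavy variables, so there are at most $h^k$ such transversals. The shortlist contains all of them in nonincreasing order of violation, followed by a fixed clause with violation $\beta$. If $S\in\cS$ contains a listed transversal, then the first such entry is a most violated clause of $S$. Otherwise every clause of $S$ has violation at most $\beta/\alpha$, and the last entry has violation $\beta$. So the rule is $\alpha$-valid. It has at most $(N+1)^{h^k+1}=n^{O(1)}$ values, and Lemma~\ref{lem:short} gives $H_\alpha\ge r^k$.
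\end{proof}

\section{Product trials}
\label{sec:prod}

We now restrict to the trials used by the classical algorithms of \cite{ABG16}.

\begin{theorem}\label{thm:prod}
Fix $k\ge2$ and $\alpha\in(0,1]$, and let $n\to\infty$.
\begin{enumerate}[(a)]
\item If $\alpha>1/\sqrt2$ and $m\ge13n^{k+1}$, then $\Hp_\alpha$ is $\Omega(n^{k-1}\log n)$ and $O(n^{k-1}\log m)$.
\item If $\alpha\le1/\sqrt2$, there is a constant $c$ such that $\Hp_\alpha=\Theta(n^k)$ for $m\ge n^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For the upper bound, apply Proposition~\ref{prop:alg} with $\cP$ the family of thin sunflowers. Lemma~\ref{lem:suntest}(b) gives (i) with product trials. For (ii), write each clause as $K\cup\{\ell\}$, and group the clauses by $K$ and by the sign of $\ell$. This shows that every subset of $\cC$ is a union of at most $2(2n+1)^{k-1}$ thin sunflowers. As in the last step of Lemma~\ref{lem:suncount}, we may take $L=M^{2(2n+1)^{k-1}}$.

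For the lower bound it suffices to treat $\alpha=1$. Let $W$ be the set of positive clauses of width exactly $k$ on the $n-1$ variables other than $z$. Call $Y\subseteq W$ a \emph{packing} if no two of its members share $k-1$ variables. Let $\cS$ consist of the antichains $\{(z),(\bar z)\}\cup(W\setminus Y)$, where $Y$ is a packing.

Given a product trial, order these variables as $u_1,u_2,\dots$ by nonincreasing probability of being false. By independence, $T=\{u_1,\dots,u_k\}$ is a most violated member of $W$. Likewise $T'=\{u_1,\dots,u_{k-1},u_{k+1}\}$ is a most violated member of $W\setminus\{T\}$. A packing contains at most one of $T$ and $T'$. So we get a $1$-valid rule by listing $T$, $T'$ and the more violated of $(z),(\bar z)$ in nonincreasing order of violation. The rule has at most $12n^{k+1}$ values, and $|S|\le n^{k+1}$ for $S\in\cS$. Hence Lemma~\ref{lem:short} applies.

It remains to count packings. Choosing a member of $W$ rules out at most $kn$ members, itself included. So we can choose $s=\lfloor|W|/(2kn)\rfloor$ members in turn, with at least $|W|/2$ options each time. This gives at least $(|W|/2)^s/s!\ge(kn)^s$ packings, and $s=\Omega(n^{k-1})$.

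(b) The proof of Theorem~\ref{thm:approx}(c) used $\alpha<1/\sqrt2$ only for Claim~\ref{clm:heavy}. For product trials and $\alpha\le1/\sqrt2$, the claim holds with $h=1$. Indeed, two heavy variables in one block would form a fixed clause with violation above $\beta^2/\alpha^2\ge2\beta^2\ge\beta$, contrary to the definition of $\beta$.
\end{proof}

\section{Solving hidden formulas}
\label{sec:solve}

Let $\cK$ be a class of sets of clauses of width at most $k$. Call it \emph{tractable} if some polynomial time algorithm finds a satisfying assignment of every satisfiable member of $\cK$. In the problem \emph{hidden $\cK$}, we have an $\alpha$-oracle for a $k$-CNF $\Phi$ with $\sk(\Phi)\in\cK$. We must find a satisfying assignment or report that there is none.

If $\cK$ is closed under deleting subsumed clauses, this covers every formula whose set of clauses lies in $\cK$. The class need not be defined by restricting the allowed clause types. For example, it may consist of the renamable Horn formulas, or of the formulas of bounded treewidth.

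\begin{theorem}\label{thm:solve}
\begin{enumerate}[(a)]
\item Fix $k$ and let $\cK$ be tractable. With arbitrary trials, hidden $\cK$ can be solved deterministically in time $\poly(n,m)$ if $\alpha=1$, and in time $2^{O(\log^k(mn))}$ if $\alpha\ge1/\sqrt2$.
\item There is a tractable class $\cK$ of satisfiable antichains of clauses of width at most $3$ for which hidden $\cK$ is $\NP$-hard in each of the following settings: arbitrary trials with any fixed $\alpha<1/\sqrt2$, and product trials with $\alpha=1$. More precisely, a deterministic polynomial (quasi-polynomial) time algorithm in either setting gives one for 3SAT.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Compute the list of Theorem~\ref{thm:exact}(a) or Theorem~\ref{thm:approx}(a). (The proof of the latter also works for $k=1$.) Run the algorithm for $\cK$ on each entry, stopping it if it exceeds its time bound. Submit each resulting assignment as a trial. One entry is $\sk(\Phi)$, which is equivalent to $\Phi$. So some trial is answered $\yes$ if and only if $\Phi$ is satisfiable.

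(b) The idea is to write a solution into the part of the formula that the oracle can hide. Let $\psi$ be a set of clauses of width exactly $3$ on variables $w_1,\dots,w_r$, and let $\sigma\in\{0,1\}^r$ satisfy $\psi$. Take new variables $g,z,a_1,\dots,a_r,b_1,\dots,b_r$. Let $S_\sigma$ consist of $(z)$, $(\bar z)$ and all positive clauses of width two on the variables $a_i$ and $b_i$, except that $(a_i\vee b_i)$ is omitted when $\sigma_i=0$. The class $\cK$ consists of all the antichains
\[
S_{\psi,\sigma}=\psi\cup\{C\cup\{g\}:C\in S_\sigma\}.
\]
It is tractable: read off $\sigma$, and set $w=\sigma$ and $g=1$.

With $k=2$, the set $S_\sigma$ belongs to the family $\cS$ in the proof of Theorem~\ref{thm:approx}(c), with blocks $\{a_1,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$. It also belongs to the family $\cS$ in the proof of Theorem~\ref{thm:prod}(a). We may assume that $\alpha$ is rational, by increasing it slightly if necessary. So in either setting there is a polynomial time computable rule that is $\alpha$-valid for all the sets $S_\sigma$. Its shortlists are in nonincreasing order of violation, and their length is at most a constant $\kappa$.

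Let $D$ be a trial under which some clause of $\psi$ has positive violation, and let $C^*$ be a most violated clause of $\psi$. If $\Pr_D[g=0]=0$, let $\lambda(D)=(C^*)$. Otherwise let $D'$ be $D$ conditioned on $g=0$, which is a product trial if $D$ is one. Take the shortlist of $D'$, add $g$ to each entry, and insert $C^*$ so that $v_D$ is nonincreasing along the list. Call the result $\lambda(D)$.

For $C\in S_\sigma$ we have $v_D(C\cup\{g\})=\Pr_D[g=0]\,v_{D'}(C)$. Therefore the first entry of $\lambda(D)$ in $S_{\psi,\sigma}$ has violation at least $\alpha$ times the maximum over $S_{\psi,\sigma}$. The shortlist $\lambda(D)$ can be computed in polynomial time from $D$ and $\psi$, without knowing $\sigma$.

Let $\Lambda$ be the set of all sequences of at most $\kappa+1$ clauses of width at most $3$. Build a formula $\Phi_{\psi,\sigma}$ from $S_{\psi,\sigma}$ and $\Lambda$ as in the proof of Lemma~\ref{lem:short}. It has $n=3r+2$ variables and $m=|\Lambda|+N=\poly(r)$ clauses, and its skeleton is $S_{\psi,\sigma}$.

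Now suppose that we have an algorithm for hidden $\cK$, and are given any $\psi$ with clauses of width exactly $3$. Run the algorithm with these $n$ and $m$ for at most its time bound, answering each trial $D$ with the index $\lambda(D)$. Accept if it ever submits a trial under which no clause of $\psi$ has positive violation, or if it outputs an assignment satisfying $\psi$. Otherwise reject. We accept only if $\psi$ is satisfiable. Conversely, if $\sigma$ satisfies $\psi$, then all the answers we give are correct for $\Phi_{\psi,\sigma}$. So if we have not accepted earlier, the algorithm outputs an assignment satisfying $\Phi_{\psi,\sigma}$, and we accept then.
\end{proof}

The class in (b) is artificial. It shows that (a), which applies to all tractable classes, cannot be extended below $1/\sqrt2$ or to product trials unless $\NP$ has quasi-polynomial time algorithms.

\subparagraph*{Constraints other than clauses.}
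Theorem~\ref{thm:exact} does not extend to arbitrary constraints of bounded arity. Take as fixed constraints $(z)$, $(\bar z)$ and, for all distinct variables $u,w\ne z$, the majority constraints $\maj(u,w,z)$ and $\maj(u,w,\bar z)$. Add an arbitrary set of positive unit clauses $(u)$ with $u\neq z$. None of these unit clauses is obscured: when $u=0$ and all other variables are uniform, $(u)$ has violation $1$ and every other constraint has violation at most $3/4$.

For any trial, the violations of the two majority constraints on $u,w$ add up to $\Pr[u=0]+\Pr[w=0]$. Hence at most one of the optional clauses is more violated than the worst fixed constraint. Listing the most violated optional clause and the worst fixed constraint, in order of violation, is therefore a $1$-valid rule. As in Lemma~\ref{lem:short}, we obtain $2^{n-1}$ instances of polynomial size with a common exact oracle.

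\subparagraph*{Open questions.}
We have not determined the $\log\log$ factor between parts (a) and (b) of Theorem~\ref{thm:approx}. All of our lower bounds use repeated clauses, and it would be interesting to know what accuracy is needed to learn repetition-free formulas. We also do not know whether Theorem~\ref{thm:exact} has an analogue for the hidden quantum satisfiability problem of \cite{ABG16} with rank one projectors.

\end{document}
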